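# Counters and Simple Recurrent Networks: A Short Proof of a Theorem of Sakurai and Shinozawa

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A natural language allows one clause to be embedded in another, and a listener must keep track of the clauses that are still open. The simplest model of this task is the language $\{a^nb^n \mid n>0\}$. A simple recurrent network (SRN) can process it by counting up on $a$ and down on $b$.

The main theorem of Sakurai and Shinozawa (Sakurai & Shinozawa, 2008, Theorem 9) is a necessary condition for an SRN with two hidden units to be a counter. Under their postulate, each limit point of counting up lies on the stable manifold of a saddle of counting down. Their argument passes through an auxiliary limit set and three lemmas.

This paper has two parts. The first proves the theorem in a few lines, in its original setting: the states range over the plane, the recurrent weight matrix is invertible, and the output is affine. The proof uses no lemma and takes no limit. It also shows that the theorem is vacuous, because the postulate forces the set of states with counter value zero to be empty.

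The second part is not needed for that proof. It shows that the conclusion still has content. We confine the states to a square, require the network to count up and down only once, and obtain the same conclusion from hyperbolicity and one added hypothesis on the stable manifolds. The network built by Sakurai and Shinozawa meets these requirements for a suitable initial state and threshold.

## 2. Reusable counters

In this section, we state the theorem and prove it. We then compare the proof with the original one.

### 2.1 Background

Rodriguez et al. (Rodriguez et al., 1999) trained SRNs to predict strings $a^nb^n$. They found that the state contracts towards an attractor during the $a$'s and expands away from a saddle during the $b$'s. Sakurai and Shinozawa sought to derive this arrangement from a definition of a counter. We know of no later proof of their theorem.

Our proof rests on the fact that the two transition maps of an SRN differ by a translation of the state. This identity appears in (Sakurai & Shinozawa, 2008, Section 3.5), where it serves to show that the maps have no common fixed point.

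Weiss et al. (Weiss et al., 2018, Appendix B) used the underlying fact, that the two pre-activations differ by a constant, to exclude bidirectional binary counters in SRNs. El-Naggar et al. (El-Naggar et al., 2023) derived conditions for counting in a single linear unit by testing a few short strings. Our test uses the strings $ab$ and $bb$.

### 2.2 Symbols and terminology

An SRN with two hidden units has states $s\in\mathbb R^2$. Its count-up map, count-down map and output are

$$f_+(s)=\sigma(w_s s+w_x x_+),\qquad f_-(s)=\sigma(w_s s+w_x x_-),\qquad h(s)=w_{os}\cdot s+w_{oc}. \tag{1}$$

The vectors $x_+$ and $x_-$ encode $a$ and $b$, and $\sigma(t)=\tanh(t/2)$ acts on each coordinate. The matrix $w_s$ is invertible, as in the original, which uses both $w_s^{-1}$ and the inverse map $f_-^{-1}$. The regions of counter value $0$ and $i$ are

$$D_0=\{s\mid h(s)\le 0\},\qquad D_i=\{s\mid f_-^{\,i}(s)\in D_0\}.$$

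An *$\omega$-limit point* of $s$ for a map $f$ is a limit of $f^{n_k}(s)$ with $n_k\to\infty$, all these iterates being defined. A fixed point is *hyperbolic* if the Jacobian matrix there has no eigenvalue of modulus one.

**Definition 1.** $P_\omega$ and $Q_\omega$ consist of the $\omega$-limit points of points of $D_0$ for $f_+$ and for $f_-^{-1}$, respectively. For a hyperbolic fixed point $q$ of $f_-$, put

$$W^{u,-1}(q)=\{s\mid f_-^{\,n}(s)\to q\}.$$

This is the stable manifold of $q$ for $f_-$, that is, its unstable manifold for $f_-^{-1}$.

### 2.3 Necessary condition

The next two statements are Postulate 4 and Theorem 9 of (Sakurai & Shinozawa, 2008).

**Postulate 2.**

- (a) $f_+(D_i)\subseteq D_{i+1}$ for all $i\ge0$.
- (b) The sets $D_0,D_1,D_2,\dots$ have pairwise disjoint closures.
- (c) $P_\omega$ consists of finitely many hyperbolic fixed points of $f_+$, and $Q_\omega$ of finitely many hyperbolic fixed points of $f_-$.
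- (d) At each point of $Q_\omega$, the local stable and unstable manifolds of $f_-$ have dimension one.

**Theorem 3.** *If the SRN (1) satisfies Postulate 2, then every point of $P_\omega$ belongs to $Q_\omega$ or to $W^{u,-1}(q)$ for some $q\in Q_\omega$. In fact, (a) and (b) force $D_0$ and $P_\omega$ to be empty.*

*Proof.* Put $v=w_s^{-1}w_x(x_+-x_-)$, so that $f_+(s)=f_-(s+v)$ for all $s$. If $D_0$ is not empty, it is a half-plane or the whole plane, so it contains a pair of points $s$ and $s+v$. By (a),

$$f_-(s+v)=f_+(s)\in D_1 .$$

Thus $s+v\in D_0\cap D_2$, contrary to (b). Hence $D_0$ is empty, and so is $P_\omega$. $\square$

### 2.4 Discussion on the postulate

Reading $ab$ from $s$ and reading $bb$ from $s+v$ lead to the same state. If $s$ has counter value zero, then $s+v$ must therefore have value two, and a half-plane cannot keep the two values apart. The argument holds for any number of hidden units and any activation function.

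The proof uses the fact that the $D_i$ are taken in the whole plane, as they are in the original. One sentence there describes $f_-$ as undefined off the open square $(-1,1)^2$. We read this as referring to $f_-^{-1}$, whose domain is exactly that square, whereas (1) defines $f_-$ everywhere. Lemma 5 of the original confirms this reading in two ways. It restricts the argument of $f_-^{-1}$ to the square but leaves that of $f_-$ unrestricted. It also asserts that the accumulation set of the $D_i$ is invariant under $f_-^{-1}\circ f_+$. This map is the translation by $v\neq0$, under which no nonempty bounded set is invariant.

The original argument has a gap in its Lemma 7. A point is written there as $\lim_j f_-^{-n_j}(s_j)$ with $s_j\in D_0$, and the $s_j$ are then replaced by an accumulation point. Continuity of $f_-^{-1}$ does not justify this step when $n_j$ is unbounded. Section 3.4 shows that no argument using only Postulate 2, smoothness and boundedness can close the gap.

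## 3. One-time counters

Postulate 2 asks for correct counting from every state of $D_0$, with the two operations interleaved freely. Sakurai and Shinozawa observed numerically that their own network needs a reset after each string. In this section, we prove their conclusion for counters of this weaker kind, under an added hypothesis.

### 3.1 Preliminaries

Let $X$ be a closed square and let $f_+,f_-:X\to X$ be continuous. Suppose that $f_-$ extends to a $C^1$ diffeomorphism of a neighbourhood of $X$ onto its image, and let $h:X\to\mathbb R$ be continuous. The SRN (1) on $X=[-1,1]^2$ is such a system. From now on, the sets of Section 2.2 are formed within $X$.

The points whose whole backward orbit lies in $X$ form the set

$$\Lambda=\bigcap_{n\ge0}f_-^{\,n}(X).$$

The sets $f_-^{\,n}(X)$ are compact and decreasing. Hence any limit of points $z_n\in f_-^{\,j_n}(X)$ with $j_n\to\infty$ lies in $\Lambda$.

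We use one standard consequence of the Hartman–Grobman theorem (Katok & Hasselblatt, 1996): a hyperbolic fixed point $q$ of a $C^1$ diffeomorphism has an open neighbourhood $U$ such that every forward orbit that stays in $\overline U$ converges to $q$.

**Definition 4.** For $s_0\in D_0$, let $s_{n,m}=f_-^{\,m}(f_+^{\,n}(s_0))$ be the state after $a^nb^m$. The system *counts once from $s_0$* if, for every $n\ge1$,

$$h(s_{n,m})>0\quad(0\le m<n),\qquad h(s_{n,n})\le0 .$$

The output thus first signals zero exactly at the end of $a^nb^n$, and nothing is required afterwards. Parts (a) and (b) of Postulate 2, taken within $X$, imply this property for every $s_0\in D_0$, since they give $s_{n,m}\in D_{n-m}$.

### 3.2 Necessary condition

The proof below looks at the last time an orbit is outside a neighbourhood of a fixed point. This device comes from the Butler–McGehee lemma (Freedman & Waltman, 1984); see (Yang & Ruan, 1996) for a version with orbits starting from a set.

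**Theorem 5.** *Suppose that the system counts once from $s_0$, and that every $q\in Q_\omega$ with $h(q)\ge0$ is a hyperbolic fixed point of $f_-$ satisfying*

$$W^{u,-1}(q)\cap\Lambda=\{q\}. \tag{2}$$

*Then every $\omega$-limit point $p$ of $s_0$ for $f_+$ lies in $W^{u,-1}(q)$ for some $q\in Q_\omega$.*

*Proof.* We pass to subsequences of $n$ without changing the notation. We may assume that $s_{n,0}\to p$ and $s_{n,n}\to r\in D_0\cap\Lambda$. Let $q\in Q_\omega$ be an $\omega$-limit point of $r$ for $f_-^{-1}$. For each *fixed* $k\ge1$, continuity gives $s_{n,n-k}\to f_-^{-k}(r)$. Choosing first $k$ and then $n$, we obtain indices $0\le m_n<n$ with $s_{n,m_n}\to q$. Hence $h(q)\ge0$, and the hypothesis applies to $q$.

Take $U$ as in Section 3.1. Let $j_n$ be the largest $j\le m_n$ with $s_{n,j}\notin U$, or $0$ if there is none. We may assume that $s_{n,j_n}\to z$, and that each of $j_n$ and $m_n-j_n$ is constant or tends to infinity.

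If $m_n-j_n$ is a constant $l$, then $f_-^{\,l}(z)=q$. Otherwise $f_-^{\,l}(z)\in\overline U$ for all $l\ge1$. In both cases $z\in W^{u,-1}(q)$.

If $j_n\to\infty$, then $z\in\Lambda\setminus U$, contrary to (2). So $j_n$ is a constant $j$, and $f_-^{\,j}(p)=z$. Therefore $p\in W^{u,-1}(q)$. $\square$

### 3.3 An example of a counter

We take the weights of (Sakurai & Shinozawa, 2008, Section 3.5), where the behaviour of the network was checked numerically for $n\le40$. Let $\lambda=3/5$, $\mu=5/3$, $\beta=\tanh^{-1}(0.8)-0.8\lambda$, and

$$M=\frac12\begin{pmatrix}\lambda+\mu&\lambda-\mu\\ \lambda-\mu&\lambda+\mu\end{pmatrix},\qquad f_-(s)=\tanh(Ms),\qquad f_+(s)=\tanh\bigl(Ms+(\beta,\beta)\bigr).$$

The point $p=(0.8,0.8)$ is fixed by $f_+$. For $s=(x,y)$, write $u(s)=y-x$ and $c(s)=(x+y)/2$. We choose

$$s_0=p+(0,\varepsilon),\qquad h(s)=0.62\,\varepsilon-u(s).$$

**Theorem 6.** *For all sufficiently small $\varepsilon>0$, this network satisfies the hypotheses of Theorem 5 on $X=[-1,1]^2$.*

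*Proof.* Since $u(s_0)=\varepsilon$, we have $s_0\in D_0$. The matrix $M$ multiplies $u$ by $\mu$ and $c$ by $\lambda$. The mean value theorem, and the fact that $\tanh$ is odd and 1-Lipschitz, give

$$u(f_\pm(s))=\mu(1-\tau^2)\,u(s),\qquad |c(f_-(s))|\le\lambda|c(s)|, \tag{3}$$

where $\tau$ lies between the two coordinates of $f_\pm(s)$. All constants in $O(\cdot)$ below are independent of $n$ and $m$.

The Jacobian matrix $Df_+(p)=0.36M$ has norm $0.6$, so $\|s_{n,0}-p\|\le0.7^n\varepsilon$ for small $\varepsilon$. Since $\mu(1-0.8^2)=\lambda$, the $n$th application of $f_+$ multiplies $u$ by $\lambda(1+O(0.7^n\varepsilon))$. Hence $u(s_{n,0})=\lambda^n\varepsilon(1+O(\varepsilon))$. By (3) and $\lambda\mu=1$,

$$0<u(s_{n,m})\le\lambda^{n-m}\varepsilon(1+O(\varepsilon))\qquad(0\le m\le n).$$

For $m<n$, the right-hand side is less than $0.62\,\varepsilon$, so $h(s_{n,m})>0$.

Let $\tau_m$ be the value of $\tau$ at the $m$th application of $f_-$. Then

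$$|\tau_m|\le|c(s_{n,m})|+u(s_{n,m})\le0.8\lambda^m+O(\varepsilon)(\lambda^m+\lambda^{n-m}).$$

Thus $\sum_{m=1}^n\tau_m^2\le0.64\lambda^2/(1-\lambda^2)+O(\varepsilon)=0.36+O(\varepsilon)$. Using $\prod(1-\tau_m^2)\ge1-\sum\tau_m^2$, we get

$$u(s_{n,n})=\mu^nu(s_{n,0})\prod_{m=1}^n(1-\tau_m^2)\ge(0.64-O(\varepsilon))\,\varepsilon>0.62\,\varepsilon .$$

So the network counts once from $s_0$.

By (3), $\Lambda$ lies on the line $c=0$. On its points $(-t,t)$, the map $f_-$ acts as $t\mapsto\tanh(\mu t)$. This increasing map has three fixed points, $0$ and $\pm t_*$ with $t_*>0$, and every nonzero forward orbit tends to $\pm t_*$. Hence (2) holds at the origin, which is hyperbolic with eigenvalues $\lambda$ and $\mu$.

A backward orbit starting in $D_0\cap\Lambda$ is monotone in $t$ and has $t>0$, so it converges to the origin or to $(-t_*,t_*)$. The latter point has $h<0$ for small $\varepsilon$. Thus no point of $Q_\omega$ other than the origin has $h\ge0$. $\square$

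### 3.4 Discussion on the added hypothesis

Hypothesis (2) cannot be deleted from Theorem 5, even if all of Postulate 2 is assumed within $X$. On $X=[0,1]^2$, take

$$f_-(x,y)=\left(\frac{4x}{1+3x},\ \frac{(1+3x)\,y}{2(1+xy)}\right),\qquad f_+(x,y)=\frac{(x,y)}{\sqrt{2-xy}},$$

and $h(x,y)=(xy-\tfrac12)(xy-\tfrac35)$. Both maps send $X$ into itself. The map $f_-$ is a diffeomorphism onto its image, since its Jacobian matrix is triangular with positive diagonal on a slightly larger square.

The quantity $\rho=xy/(1-xy)$ is doubled by $f_-$ and halved by $f_+$. Hence $D_i=\{1\le2^i\rho\le3/2\}$, and (a) and (b) hold. Every $f_+$-orbit from $D_0$ tends to the origin, where $Df_+=I/\sqrt2$. So $P_\omega=\{(0,0)\}$.

The map $f_-$ multiplies $x/(1-x)$ by $4$. Along a backward orbit starting in $D_0$ with $x<1$, the product $xy$ therefore has order $2^{-n}$ while $x$ has order $4^{-n}$, and the orbit leaves $X$. Backward orbits starting in $D_0$ with $x=1$ tend to $(1,0)$, where $Df_-$ has eigenvalues $1/4$ and $2$. So $Q_\omega=\{(1,0)\}$, and (c) and (d) hold.

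However, $f_-$ fixes the origin, which consequently does not lie in $W^{u,-1}((1,0))$. These maps do not form an SRN. They show that a proof of Theorem 3 has to use the particular form (1), as the proof in Section 2.3 does.

## 4. Conclusion

The theorem of Sakurai and Shinozawa, as formulated on the plane, follows from one translation identity. The proof shows that no SRN with an invertible recurrent matrix and a nonempty zero region satisfies their postulate there.

Their conclusion also holds for one-time counters on a square, provided that the relevant backward limit points are hyperbolic fixed points satisfying (2). Their own weights give such a counter for all $n$.

One could also modify their postulate by cutting every $D_i$ down to $[-1,1]^2$. The proof of Theorem 3 still applies if $D_0$ contains a pair $s$, $s+v$, and Theorem 5 applies if (2) holds on $Q_\omega$. We have not settled the remaining case of this modified statement for SRNs.
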